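# Trust the Expert? Sharp Error Bounds for Expert Selection from Marginal Accuracies

Claude

*Autonomous unpublished manuscript*

***Abstract*—A diagnosis system can avoid the curse of dimensionality by tabulating each expert's error rate against one context at a time, and sending each patient to the expert with the best entry. In this paper we ask what error rate such a system delivers when its tables are exact and the best entries promise an average error rate $r$. For independent contexts the worst case is $2\sqrt{r/e}$ when $r\le 1/e$, however many contexts there are. Following the best entry is not optimal in the worst case. We give a parameter-free rule, using the same tables, whose guarantee is described by the Dickman distribution and equals $\sqrt{2e^{-\gamma}r}$ for small $r$. No policy has a better guarantee, even if it knows the joint accuracies. We also find the exact worst case relative to the best single expert, the exact worst case for arbitrarily dependent contexts, and a cube-root law for pairwise independent contexts. As a by-product we obtain the sharp dimension-free counterpart of the Dubins–Pitman maximal inequality for independent σ-fields.**

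***Index Terms*—Expert selection, marginal accuracy, clinical decision support, coherent distributions, maximal inequalities, Dickman distribution.**

## I. Introduction

A clinic that refers patients to human experts or decision support systems would like to know who is most reliable for the patient at hand. Patient records have too many attributes for reliability to be estimated for every combination of them. It is much easier to estimate an expert's accuracy by age, then separately by breast density, then by imaging modality, and so on.

Tekin, Atan and van der Schaar [1] build their algorithm LEX on these *marginal accuracies*. Their benchmark selects the expert with the highest marginal accuracy over all types of context. LEX learns this benchmark at a rate whose exponent is independent of the dimension, and it reports a confidence bound on the marginal accuracy to the clinician.

We ask what the reported number is worth once learning is complete. *If the selected experts have an average marginal accuracy of 99%, how often are they right?* The answer need not be 99%. An expert's accuracy on sixty-year-olds is an average over all of them. The system acts on that figure only when the patient's other contexts offer nothing better, and the expert's mistakes may be concentrated on exactly those patients. More data does not remove this effect.

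Let $r$ be the promised error rate and $D$ the number of contexts. Our contributions are:

(i) For independent contexts, we determine the worst delivered error of the benchmark of [1] for every $r$, uniformly in $D$. A promise of 99% accuracy guarantees about 87.9%, and no more.

(ii) We determine the best guarantee that any policy can have, and attain it with marginal information alone. For a promise of 99% it is about 89.4%.

(iii) If the best single expert has error $\epsilon$, we determine the worst error of the benchmark for every number of independent contexts. It tends to $\epsilon\log(e/\epsilon)$ as $D$ grows.

(iv) Under pairwise independence the worst case has order $r^{1/3}$. Under arbitrary dependence the delivered error $w$ obeys the sharp inequality $w^2\le r(D-1+w)$.

Section II reviews earlier work and Section III sets up the problem. Section IV presents the new rule and proves (i) and (ii). Section V proves (iii), (iv) and the maximal inequality. Section VI gives examples, and Section VII concludes.

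## II. Related Work

The question comes from expert selection, while the closest mathematical results concern coherent opinions.

### A. Selection from low-dimensional information

The analysis in [1] assumes a Similarity Property under which the marginally best expert is also jointly best (see Remark 1). Work on relevance learning [2], [3] assumes that rewards depend on only a few coordinates. We place no restriction on the joint accuracies.

The optimizer's curse [4] also makes a selected alternative look better than it is. Its cause is estimation noise, which is absent here. De Oliveira, Ishii and Lin [5] find robustly optimal decisions when each information source is known separately and their correlation is unknown. In our problem the unknown is how each expert's errors depend on the contexts jointly.

### B. Coherent opinions and maximal inequalities

The closest result is due to Dubins and Pitman [6]; see also [7, Proposition 2.4]. For an event $A$ of probability $p$ and arbitrary σ-fields $\mathcal G_1,\dots,\mathcal G_D$, they prove the sharp bound

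$$\mathrm E\max_{d}\mathrm P(A\mid\mathcal G_d)\le\frac{p(D-p)}{1+p(D-2)}.$$

This answers our question for a single expert and arbitrarily dependent contexts. It becomes trivial as $D\to\infty$. Cichomski and Osękowski [8] prove sharp $L^p$ versions, whose constants also deteriorate with $D$.

For independent σ-fields, Basterfield [9] proves a convergence theorem under an $L\log L$ condition, and Bryc and Kwapień [10] characterize the conditional expectations of $L^p$ variables. The feasible laws of two independent opinions are described in [11], [12]. For more opinions, He, Sandomirskiy and Tamuz [12] identify the most informative structures with sets of uniqueness and give information-theoretic constraints. To our knowledge, neither the sharp dimension-free bound on the expected maximum nor the version with several experts was known. Table I compares the sharp results.

| | Arbitrary contexts, fixed $D$ | Independent contexts, uniformly in $D$ |
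|---|---|---|
| One expert | [6] | Theorem 2 |
| Marginally best of several experts | Theorem 4(ii) | Theorem 1 |
| Unbounded random variable | [8] | Corollary 2 |

TABLE I. Sharp bounds in earlier work and in this paper.

We borrow several ideas. Our weights $q_d$ are the interim winning probabilities of auction theory [13], and proportional allocation appears as a robustly optimal auction in [14]. The instance in Lemma 4 is a sublevel set of an additive function, a standard kind of set of uniqueness (see [12]). Adding one context that reveals the easy patients follows the extremal example of [6].

## III. Problem Formulation

### A. Contexts, experts and marginal errors

There are $F$ experts. A patient has a random context vector $X=(X^1,\dots,X^D)$, $D\ge2$, with coordinates in standard Borel spaces. We call $d$ the *type* of $X^d$. Expert $f$ errs with probability $\ell_f(X)\in[0,1]$. The law of $X$ and the functions $\ell_f$ form an *instance*.

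The *marginal error* of $f$ for type $d$ is $\mathrm E[\ell_f(X)\mid X^d]$, which is one minus the marginal accuracy of [1]. We set all costs to zero, so the division of experts among clinics plays no role.

Each type $d$ *nominates* an expert $f_d=f_d(X^d)$ of least marginal error. That least error is the *score* $R_d$ of the type. Let $W_d:=\ell_{f_d}(X)$ be the nominee's joint error. Then $R_d$ is a function of $X^d$, and

$$W_d,R_d\in[0,1],\qquad \mathrm E[W_d\mid X^d]\le R_d. \tag{1}$$

In fact equality holds. We record (1) because the upper bounds in Lemma 1 and Theorems 1, 2 and 4 need nothing more about $W_d$ and $R_d$.

### B. Promised and delivered error

Let $R:=\min_dR_d$. The *main type* $d^*$ is the smallest index attaining the minimum. The benchmark of [1], which we call the *greedy policy*, selects $f_{d^*}$. Define

$$r:=\mathrm E R,\qquad w_{\rm G}:=\mathrm E W_{d^*},\qquad w_{\rm O}:=\mathrm E\min_f\ell_f(X).$$

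Thus $r$ is the promised error and $w_{\rm G}$ is the error that the greedy policy delivers. The oracle error $w_{\rm O}$ is a lower bound on the error of every selection policy. A bound $w\le\beta(r)$ is *sharp* if, for each $r_0\in(0,1)$, some sequence of instances has $r\to r_0$ and $w\to\beta(r_0)$.

Let $q_d:=\mathrm P(d^*=d\mid X^d)$ and $S:=\sum_dq_d$. Conditioning on $X^d$ gives

$$\mathrm ES=1,\qquad r=\sum_d\mathrm E[q_dR_d]. \tag{2}$$

Also $S>0$ almost surely, because $\mathrm P(d^*=d,\,q_d=0)=0$ for each $d$.

For $Y\ge0$ and $u\in(0,1)$, let $Q_Y(u):=\inf\{t\ge0:\mathrm P(Y>t)\le u\}$ be the decreasing rearrangement of $Y$. We write $\mathrm I(\cdot)$ for an indicator and $\mathrm E[Y;A]$ for $\mathrm E[Y\,\mathrm I(A)]$. Logarithms are natural.

### C. The two error curves

The first curve is

$$\Psi(r):=\begin{cases}2\sqrt{r/e},&0\le r\le1/e,\\ r\log(e/r),&1/e\le r\le1.\end{cases}$$

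For the second, let $\Pi$ be a Poisson process on $(0,1]$ with intensity $du/u$, and let $\Delta$ be the sum of its points. Then $\Delta$ has the *Dickman distribution* [15]. It has mean 1 and Laplace transform

$$\mathrm Ee^{-\theta\Delta}=\exp\Big(-\int_0^1\frac{1-e^{-\theta u}}{u}\,du\Big). \tag{3}$$

Its density is positive on $(0,\infty)$ and equals $e^{-\gamma}$ on $(0,1]$, where $\gamma$ is Euler's constant. Define $\Phi:[0,1]\to[0,1]$ by

$$\Phi\big(\mathrm E[\Delta;\Delta\le s]\big):=\mathrm P(\Delta\le s),\qquad 0\le s\le\infty.$$

Taking $s\le1$ shows that $\Phi(r)=\sqrt{2e^{-\gamma}r}$ for $r\le e^{-\gamma}/2\approx0.281$. In this range $\Phi(r)\approx1.060\sqrt r$ and $\Psi(r)\approx1.213\sqrt r$.

## IV. Selecting Experts from Independent Contexts

Throughout this section $X^1,\dots,X^D$ are independent. We introduce a rule called *Proportional EXpert selection* (PEX), and analyze it together with the greedy policy.

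### A. The PEX rule

Among the patients who share a value of $X^d$, the greedy policy follows type $d$ for a fraction $q_d$. The nominee's mistakes may all fall in that fraction. PEX spreads its use of the nominee over the whole group, as shown in Fig. 1.

> **PEX** for a patient with scores $t_1,\dots,t_D$:
>
> 1. For each $d$, compute $q_d=\prod_{j<d}\mathrm P(R_j>t_d)\prod_{j>d}\mathrm P(R_j\ge t_d)$.
> 2. Draw a type $d$ with probability $q_d/S$, where $S=\sum_jq_j$.
> 3. Assign the patient to the nominee of type $d$.

Fig. 1. Pseudocode for PEX.

PEX needs only the marginal errors and the law of each single context. Its error is

$$w_{\rm P}:=\mathrm E\Big[\sum_d q_dW_d/S\Big].$$

### B. Analysis of the delivered error

Two lemmas give the upper bounds, and two more give matching instances.

*Lemma 1:* **Error of the greedy policy.** We have

$$w_{\rm G}\le\int_0^1\min\{1,Q_R(u)/u\}\,du.$$

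*Proof:* See Appendix A-B. ■

PEX can be misled only when $S$ is small. The next lemma controls $S$ whatever the laws of the scores.

*Lemma 2:* **Dickman domination.** For any independent scores $R_1,\dots,R_D$ and any convex $\varphi:\mathbb R\to\mathbb R$, we have $\mathrm E\varphi(S)\le\mathrm E\varphi(\Delta)$.

*Proof:* See Appendix A-C. ■

*Lemma 3:* **Hard instances for the greedy policy.** For $0<a<b\le1$, there is a sequence of instances with $\limsup r\le ab$ and $\liminf w_{\rm G}\ge a(1+\log(b/a))$. If $a<1/2$, three experts suffice.

*Proof:* See Appendix A-D. ■

*Lemma 4:* **Hard instances for every policy.** Let the $X^d$ be uniform on $[0,1]$, and let $T_D:=\sum_d(X^d)^{D-1}$. Then $T_D$ converges in law to $\Delta$. For $s>0$, the instance with one expert and $\ell(X)=\mathrm I(T_D\le s)$ has $r=\mathrm E[T_D;T_D\le s]$.

*Proof:* See Appendix A-E. ■

*Theorem 1:* **Worst case of the marginally best expert.** For independent contexts,

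$$w_{\rm G}\le\Psi(r).$$

The bound is sharp. For $r<1/2$ it is sharp already with three experts.

*Proof:* Let $b_t:=\mathrm P(R>t)$. Then $\int_0^1b_t\,dt=r$, and $Q_R(u)>t$ exactly when $u<b_t$. For $v\in(0,1]$, Lemma 1 and Fubini's theorem give

$$w_{\rm G}\le v+\int_v^1\frac{Q_R(u)}u\,du=v+\int_0^1\log^+(b_t/v)\,dt.$$

Since $\log^+y\le y/e$, we get $w_{\rm G}\le v+r/(ev)$. Minimizing over $v$ gives $2\sqrt{r/e}$.

If $r\ge1/e$, take $v=r$ instead. The function $(\log^+y)/y$ is nondecreasing on $(0,e]$, and $b_t/r\le1/r\le e$. Hence $\log^+(b_t/r)\le b_t\log(1/r)$, which gives $w_{\rm G}\le r\log(e/r)$.

For sharpness at $r_0$, apply Lemma 3 with $b=\min\{1,\sqrt{er_0}\}$ and $a=r_0/b$. This gives $\limsup r\le r_0$ and $\liminf w_{\rm G}\ge\Psi(r_0)$. As $\Psi$ is continuous and strictly increasing, the upper bound forces $r\to r_0$ and $w_{\rm G}\to\Psi(r_0)$. Finally, $a<1/2$ whenever $r_0<1/2$. ■

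*Theorem 2:* **Optimality of PEX.** For independent contexts,

$$w_{\rm O}\le w_{\rm P}\le\Phi(r).$$

The bound is sharp even for $w_{\rm O}$. Hence no selection policy has a better guarantee in terms of $r$.

*Proof:* Let $\bar W:=\sum_dq_dW_d/S\in[0,1]$. Since $q_d$ is a function of $X^d$, (1) and (2) give $\mathrm E[S\bar W]\le r$. This settles $r=0$, and $r=1$ is trivial.

Otherwise choose $s\in(0,\infty)$ with $\mathrm E[\Delta;\Delta\le s]=r$. We have $s\bar W\le S\bar W+(s-S)^+$. Taking expectations and applying Lemma 2,

$$s\,w_{\rm P}\le r+\mathrm E(s-\Delta)^+=s\,\mathrm P(\Delta\le s)=s\,\Phi(r).$$

Since $\Delta$ has no atoms, the instances of Lemma 4 satisfy $r\to\mathrm E[\Delta;\Delta\le s]$ and $w_{\rm O}\to\mathrm P(\Delta\le s)$. This proves sharpness. ■

Because only (1) is used, confidence bounds on marginal errors can be converted into confidence bounds on delivered error. No smoothness assumption is needed.

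*Corollary 1:* **Confidence bounds on the delivered error.** Partition each context space into $m$ cells. Assign i.i.d. training patients to experts uniformly at random. For each expert, type and cell, let $T$ be the number of observations and $\hat\ell$ the observed error frequency. Replace the marginal error by

$$\min\Big\{1,\ \hat\ell+\sqrt{\log(FDm/\delta)/(2T)}\Big\},$$

or by 1 if $T=0$. Let $\hat r$ be the resulting promised error for a new patient. With probability at least $1-\delta$, the policies built from these tables satisfy $w_{\rm G}\le\Psi(\hat r)$ and $w_{\rm P}\le\Phi(\hat r)$.

*Proof:* Apply Hoeffding's inequality given $T$, and take a union bound. With probability at least $1-\delta$, every entry is at least the expert's mean error on the cell. On that event (1) holds with each $X^d$ replaced by its cell, and Theorems 1 and 2 apply. ■

*Remark 1:* Write $\pi_f=1-\ell_f$, and let $M_f$ be the largest marginal accuracy of $f$. The Similarity Property of [1] requires Hölder marginals and $\pi_f-\pi_{f'}\le Z(M_f-M_{f'})$ for all $f,f'$ and some $Z>0$. Exchanging $f$ and $f'$ forces equality, so $w_{\rm G}=w_{\rm O}$. Even this does not make the promise true. The instances of Lemma 4 have one expert and Hölder marginals, so they satisfy the property. Among independent instances with the property, the sharp bound is therefore $w_{\rm G}\le\Phi(r)$.

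## V. Discussion and Extensions

The first two extensions use a lemma that holds under any dependence. Let $V_1,\dots,V_D$ be independent uniform variables on $(0,1)$, independent of everything else.

*Lemma 5:* **Cutting at a quantile.** Let $v\in(0,1)$ and $t=Q_R(v)$. There are events $A_d$, determined by $(X^d,V_d)$, such that $\{R_d<t\}\subseteq A_d\subseteq\{R_d\le t\}$, the probability that none occurs is $v$, and

$$w_{\rm G}\le v+\sum_d\mathrm E[R_d;A_d].$$

*Proof:* See Appendix A-F. ■

### A. Comparison with the best single expert

A clinic could ignore the contexts and obtain error $\epsilon:=\min_f\mathrm E\ell_f(X)$. The greedy policy always promises at most $\epsilon$, but it can deliver more.

*Theorem 3:* **The cost of following the marginals.** For $D$ independent contexts and $\epsilon\in(0,1)$,

$$w_{\rm G}\le D\epsilon-(D-1)\epsilon^{D/(D-1)}\le\epsilon\log(e/\epsilon).$$

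The first bound is the supremum of $w_{\rm G}$ for every $D$ and $\epsilon$. It tends to the second as $D\to\infty$.

*Proof:* We have $\mathrm ER_d\le\epsilon$. In Lemma 5, $R_d\le t$ on $A_d$ and $R_d\ge t$ elsewhere, so $\mathrm E[R_d;A_d]\le\epsilon\,\mathrm P(A_d)$. By independence, $\prod_d(1-\mathrm P(A_d))=v$. The AM–GM inequality then gives

$$w_{\rm G}\le v+\epsilon D(1-v^{1/D}).$$

Take $v=\epsilon^{D/(D-1)}$ to get the first bound. It equals $\epsilon+\epsilon(D-1)(1-\epsilon^{1/(D-1)})$, from which the second bound and the limit follow. Matching instances are given in Appendix B-A. ■

### B. Dependent contexts

Clinical attributes are often correlated. Let $\kappa\ge1$ be such that, for all bounded functions $g_d$,

$$\operatorname{Var}\sum_dg_d(X^d)\le\kappa\sum_d\operatorname{Var}g_d(X^d). \tag{4}$$

Pairwise independent contexts satisfy (4) with $\kappa=1$.

*Theorem 4:* **Worst case under dependence.**

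(i) Under (4), $w_{\rm G}\le2(\kappa r)^{1/3}$. For every integer $\kappa\ge1$, there are instances satisfying (4) with arbitrarily small $w_{\rm O}>0$ and $w_{\rm O}\ge(\kappa r/4)^{1/3}$. For $\kappa=1$ their contexts are pairwise independent.

(ii) For arbitrary contexts,

$$r\ge\frac{w_{\rm G}^2}{D-1+w_{\rm G}}.$$

For every $D$, each point of this curve with $w_{\rm G}\in(0,1]$ is a limit of instances.

*Proof:* (i) With the events of Lemma 5, let $N:=\sum_d\mathrm I(A_d)$, $\lambda:=\mathrm EN$ and $g_d:=\mathrm P(A_d\mid X^d)$. Conditioning on $X$ and using (4),

$$\operatorname{Var}N=\operatorname{Var}\sum_dg_d+\sum_d\mathrm E[g_d(1-g_d)]\le\kappa\sum_d\operatorname{Var}\mathrm I(A_d)\le\kappa\lambda.$$

Since $\mathrm P(N=0)=v$, we also have $v\lambda^2\le\operatorname{Var}N$. Hence $\lambda\le\kappa/v$. Monotonicity of $Q_R$ gives $tv\le r$. Therefore

$$w_{\rm G}\le v+t\lambda\le v+\kappa r/v^2.$$

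Take $v=(\kappa r)^{1/3}$. The case $\kappa r\ge1$ is trivial, and for $r=0$ we let $v\to0$.

(ii) Let $m_d:=\mathrm E[W_d\,\mathrm I(d^*=d)\mid X^d]$. Then $\sum_d\mathrm Em_d=w_{\rm G}$ and $m_d\le\min\{q_d,R_d\}$. The inequality $m_d(1-q_d)\le q_d(1-q_d)$ rearranges to $m_d\le q_d(1-q_d+m_d)$. Thus

$$m_d^2\le q_dR_d\,(1-q_d+m_d).$$

By the Cauchy–Schwarz inequality and (2),

$$w_{\rm G}^2\le\Big(\sum_d\mathrm E[q_dR_d]\Big)\Big(\sum_d\mathrm E[1-q_d+m_d]\Big)=r(D-1+w_{\rm G}).$$

The instances for both parts are given in Appendix B-B. ■

### C. A maximal inequality for independent σ-fields

Lemma 2 has a consequence that does not refer to experts.

*Corollary 2:* **Sharp bound on the largest independent opinion.** Let $Y\ge0$ be integrable and let $\mathcal G_1,\dots,\mathcal G_D$ be independent σ-fields. Then

$$\mathrm E\max_d\mathrm E[Y\mid\mathcal G_d]\le\int_0^1Q_Y(u)\,Q_\Delta(u)\,du.$$

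For every law of $Y$, this is the least bound valid for all $D$. In particular, if $\mathrm P(A)=p\ge1-e^{-\gamma}$, then

$$\mathrm E\max_d\mathrm P(A\mid\mathcal G_d)\le1-\tfrac12e^{\gamma}(1-p)^2.$$

*Proof:* Use the scores $R_d=1/(1+\mathrm E[Y\mid\mathcal G_d])$, with $q_d=\mathrm P(d^*=d\mid\mathcal G_d)$. The expected maximum is

$$\sum_d\mathrm E\big[q_d\,\mathrm E[Y\mid\mathcal G_d]\big]=\mathrm E[YS].$$

For an event $B$ of probability $u\in(0,1)$, Lemma 2 with $s=Q_\Delta(u)$ gives

$$\mathrm E[S;B]\le su+\mathrm E(S-s)^+\le su+\mathrm E(\Delta-s)^+=\int_0^uQ_\Delta.$$

The resulting bound is trivial for $u\in\{0,1\}$. Apply it to $B=\{Y>y\}$ and integrate over $y$.

For optimality, take the contexts of Lemma 4. Let $Y$ be a nondecreasing function of the atomless variable $T_D$, with the prescribed law. Selecting the type with the largest $X^d$ shows that the expected maximum is at least $\mathrm E[YT_D]=\int_0^1Q_YQ_{T_D}$. Since $Q_{T_D}\to Q_\Delta$ pointwise, Fatou's lemma completes the proof. ■

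For $p=1/2$ the bound is about $0.777$, whereas the Dubins–Pitman bound tends to 1.

## VI. Illustrative Results

### A. The value of a promise

Table II evaluates the sharp bounds. By Theorem 3, an expert with error 1% can also be present while the greedy policy errs on 5.6% of patients, even with independent contexts.

| Promised error $r$ | 0.1% | 1% | 5% |
|---|---|---|---|
| PEX or oracle, independent contexts | 3.4% | 10.6% | 23.7% |
| Greedy, independent contexts | 3.8% | 12.1% | 27.1% |
| Greedy, 20 arbitrary contexts | 13.8% | 44.1% | 100% |

TABLE II. Worst delivered error for a given promise.

### B. Doing worse than every expert

Let the contexts $x,y$ be independent and uniform on $[0,1]$. Take two experts with

$$\ell_1=\tfrac45\,\mathrm I\big((x+y)\bmod1<\tfrac12\big)+\tfrac15\big(1-\tfrac{x+y}2\big),\qquad\ell_2=1-\ell_1.$$

Each has overall error $1/2$. The marginal error of expert 1 given $x$ is $\frac12-\frac1{10}(x-\frac12)$, and likewise for $y$. So the greedy policy selects expert 1 exactly when $x+y>1$, up to a null set. It promises $r=7/15$ and delivers

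$$w_{\rm G}=2\big(\tfrac45\cdot\tfrac38+\tfrac15\cdot\tfrac16\big)=\tfrac23.$$

## VII. Conclusion

Marginal accuracies give dimension-free guarantees with no assumption on the joint accuracies. The promised error must be replaced by its square root under independence, and by its cube root under pairwise independence. For independent contexts, PEX matches the worst-case guarantee of a fully informed policy, and the marginally best expert does not. This is a worst-case statement and does not say that PEX is better on every instance. We leave open the versions of $\Phi$ and $\Psi$ for fixed $D$, the best constant in Theorem 4(i), and the effect of unequal costs.

## Appendix A: Proof of the Lemmas

### A. Preliminaries

For Lemmas 1 and 2 we may assume that the scores take finitely many values. To see this, replace $R_d$ by $2^{-n}\lceil2^nR_d\rceil$. This preserves (1) and independence, and changes $Q_R$ by at most $2^{-n}$. At each sample point the new main type equals $d^*$ for all large $n$, since equal scores stay equal and distinct scores are eventually separated. So the new greedy errors converge to $w_{\rm G}$. The new sums of weights lie in $[0,D]$ and converge to $S$ in $L^1$. Both lemmas therefore pass to the limit.

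List the pairs $(t,d)$ with $\mathrm P(R_d=t)>0$ in lexicographic order as $(t_1,d_1),(t_2,d_2),\dots$, and call them *steps*. Define

$$E_i:=\{R_{d_i}=t_i\},\qquad h_i:=\mathrm P(E_i\mid R_{d_i}\ge t_i),\qquad u_i:=\prod_{j\le i}(1-h_j),$$

with $u_0=1$. End the list at the first $m$ with $h_m=1$, so that $u_m=0$.

By independence, $u_i$ is the probability that none of $E_1,\dots,E_i$ occurs. Say that step $i$ *wins* if $E_i$ is the first listed event to occur. This has probability $u_{i-1}-u_i=u_{i-1}h_i$, and it implies $(R,d^*)=(t_i,d_i)$. Hence $Q_R=t_i$ on $(u_i,u_{i-1})$.

### B. Proof of Lemma 1

By (1), $\mathrm E[W_{d_i};E_i]\le t_i\mathrm P(E_i)\le t_ih_i$. Therefore

$$\mathrm E[W_{d_i};\,i\text{ wins}]\le\min\{u_{i-1}h_i,\,t_ih_i\}=(u_{i-1}-u_i)\min\{1,t_i/u_{i-1}\}.$$

The right side is at most $\int_{u_i}^{u_{i-1}}\min\{1,Q_R(u)/u\}\,du$. Sum over $i$.

### C. Proof of Lemma 2

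Write $U\preceq U'$ if $\mathrm E\varphi(U)\le\mathrm E\varphi(U')$ for all convex $\varphi$. This order is transitive, and it is preserved by scaling and by sums of independent variables. Let $B_1,\dots,B_m$ be independent Bernoulli variables with means $h_i$. We prove

$$S\preceq\sum_{i=1}^mu_{i-1}B_i\preceq\Delta. \tag{A.1}$$

On $E_i$, the weight $q_{d_i}$ equals

$$g_i:=\prod_{j<i,\ d_j\ne d_i}(1-h_j).$$

If no listed event of type $d$ occurs, then $q_d=0$.

Fix a type $d$ with steps $i_1<\dots<i_k$. Then $g_{i_1}\ge\dots\ge g_{i_k}$. Set $Y_{k+1}:=0$ and

$$Y_j:=B_{i_j}g_{i_j}+(1-B_{i_j})Y_{j+1}.$$

The variable $Y_1$ has the law of $q_d$.

Abbreviate $B_{i_j},g_{i_j},h_{i_j}$ to $B,g,h$. Condition on $Y_{j+1}=y$, which is independent of $B$ and lies in $[0,g]$. With $\mu:=hg+(1-h)y$,

$$Y_j=\mu+(g-y)(B-h),\qquad gB+(1-h)y=\mu+g(B-h).$$

The function $c\mapsto\mathrm E\varphi(\mu+c(B-h))$ is convex, and by Jensen's inequality it is minimal at $0$. So it is nondecreasing for $c\ge0$. As $0\le g-y\le g$, we conclude that

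$$Y_j\preceq g_{i_j}B_{i_j}+(1-h_{i_j})Y_{j+1}.$$

Iterating gives

$$q_d\preceq\sum_{j=1}^k\Big(g_{i_j}\prod_{l<j}(1-h_{i_l})\Big)B_{i_j}=\sum_{j=1}^ku_{i_j-1}B_{i_j}.$$

The $q_d$ are independent, and different types use disjoint sets of the $B_i$. Summing over $d$ proves the first half of (A.1).

For the second half, realize $B_i$ as the indicator that $\Pi$ has a point in $(u_i,u_{i-1}]$. These indicators are independent and have means $1-u_i/u_{i-1}=h_i$. The sum of the points in this interval vanishes when $B_i=0$, and its mean is $u_{i-1}-u_i=u_{i-1}h_i$. Its conditional mean given $B_i$ is therefore $u_{i-1}B_i$. The intervals partition $(0,1]$, so

$$\mathrm E[\Delta\mid B_1,\dots,B_m]=\sum_iu_{i-1}B_i.$$

Jensen's inequality completes the proof.

### D. Proof of Lemma 3

Let $\lambda:=\log(b/a)$. Choose an integer $m$ with $1-1/m>a$, taking $m=2$ if $a<1/2$. For large $n$, put $h:=\lambda/n$. The independent contexts are:

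- a bit $B_0$ with mean $1-b$;
- bits $B_1,\dots,B_n$ with mean $h$;
- a label $\Lambda$, uniform on $\{1,\dots,m\}$.

Let $N:=B_1+\dots+B_n$ and $G:=\{B_0=0,N=0\}$. Expert 0 has error $\mathrm I(B_0=0,N\le1)$. Expert $k\in\{1,\dots,m\}$ has error 1 on $G\cup\{\Lambda\ne k\}$, and error $n^{-1/2}$ elsewhere.

Given $B_i=1$ with $i\ge1$, expert 0 has marginal error $a_n:=b(1-h)^{n-1}$. Given $\Lambda=k$, expert $k$ has marginal error

$$t_n:=\mathrm P(G)+n^{-1/2}(1-\mathrm P(G)).$$

Both tend to $a$. Since $\mathrm P(G)=a_n(1-h)$ and $h=O(1/n)$, we have $t_n>a_n$ for large $n$. All other marginal errors of experts $1,\dots,m$ are at least $1-1/m$, which also exceeds $a_n$ for large $n$.

Thus on $\{B_0=0,N=1\}$ the greedy policy selects expert 0, who is wrong. On $G$ every expert is wrong. Hence

$$w_{\rm G}\ge b\,\mathrm P(N\le1)\to be^{-\lambda}(1+\lambda)=a(1+\lambda).$$

Finally, $R=0$ when $B_0=1$, and $R\le t_n$ always. So $r\le bt_n\to ab$.

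### E. Proof of Lemma 4

The substitution $u=x^{D-1}$ gives

$$\mathrm Ee^{-\theta T_D}=\Big(1-\frac1{D-1}\int_0^1\frac{1-e^{-\theta u}}u\,u^{1/(D-1)}\,du\Big)^D,$$

which converges to (3).

The scores are $R_d=\psi(X^d)$, where

$$\psi(x):=\mathrm P\Big(\sum_{j=2}^D(X^j)^{D-1}\le s-x^{D-1}\Big).$$

This function is nonincreasing, so $R=\psi(\max_dX^d)$. Given $X^d$, that coordinate is the largest with probability $(X^d)^{D-1}$. Therefore

$$r=\sum_d\mathrm E\big[(X^d)^{D-1}\psi(X^d)\big]=\mathrm E[T_D\,\ell(X)].$$

Each summand in the definition of $\psi$ has distribution function $u^{1/(D-1)}$ on $[0,1]$. So $\psi$ is Hölder with exponent $1/(D-1)$, as used in Remark 1.

### F. Proof of Lemma 5

For $\theta\in[0,D]$, let

$$A_d:=\{R_d<t\}\cup\{R_d=t,\ d-1+V_d\le\theta\}.$$

The probability that none occurs moves continuously from $\mathrm P(R\ge t)\ge v$ to $\mathrm P(R>t)\le v$ as $\theta$ increases. Choose $\theta$ so that it equals $v$.

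If some $A_j$ occurs, then so does $A_{d^*}$, because either $R_{d^*}<t$, or $R_{d^*}=R_j=t$ and $d^*\le j$. Hence

$$W_{d^*}\le\mathrm I(\text{no }A_d\text{ occurs})+\sum_dW_d\,\mathrm I(A_d).$$

Take expectations and use (1).

## Appendix B: Extremal Instances for Section V

Every expert has a marginal error for every type, so nominees cannot simply be prescribed. The following lemma deals with this.

*Lemma 6:* **Realizing given nominees.** Let $c\in(0,1)$, and let $W_d\in[0,1]$ be functions of $X$ with $\mathrm E[W_d\mid X^d]<c$ almost surely. After an independent label is added to each context, there is an instance whose nominees have joint errors $W_d$, whose scores are $\mathrm E[W_d\mid X^d]$, and whose best single expert has error $c$.

*Proof:* Choose $m$ with $1-1/m>c$. Use the contexts $(X^d,\Lambda_d)$, with independent uniform labels $\Lambda_d\in\{1,\dots,m\}$. Expert $(d,k)$ has error $W_d$ if $\Lambda_d=k$, and error 1 otherwise. Add one expert of constant error $c$.

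For type $d$, expert $(d,\Lambda_d)$ has marginal error $\mathrm E[W_d\mid X^d]<c$, and every other expert has marginal error at least $c$. Each expert $(d,k)$ has overall error at least $1-1/m>c$. ■

### A. Instances for Theorem 3

Let the $X^d$ be independent and uniform on $(0,1)$. Let $I_d$ indicate that $X^d$ is the largest, and put $p_d:=(X^d)^{D-1}=\mathrm E[I_d\mid X^d]$. For $\eta\in(0,1)$, define

$$W_d:=(1-\eta X^d)\Big[I_d\min\Big\{1,\frac\epsilon{p_d}\Big\}+(1-I_d)\frac{(\epsilon-p_d)^+}{1-p_d}\Big].$$

Then $\mathrm E[W_d\mid X^d]=\epsilon(1-\eta X^d)$, so Lemma 6 applies with $c=\epsilon$. The main type is the one with the largest $X^d$. Hence

$$w_{\rm G}\ge(1-\eta)D\int_0^1\min\{x^{D-1},\epsilon\}\,dx=(1-\eta)\big(D\epsilon-(D-1)\epsilon^{D/(D-1)}\big).$$

Let $\eta\to0$.

### B. Instances for Theorem 4

*Part (i).* We perturb the usual parity construction of pairwise independent bits. Let $Z$ be uniform on $\mathbb F_2^n$, $n\ge3$. Consider the pairs $(y,j)$, where $y\in\mathbb F_2^n$ has at least two nonzero coordinates and $1\le j\le\kappa$. Their number is $M=\kappa(2^n-n-1)\ge\kappa2^{n-1}$. Let $J$ be a uniform pair, independent of $Z$.

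The contexts are the $n$ coordinates of $Z$ and the $M$ bits

$$\langle y,Z\rangle+\mathrm I(J=(y,j))\pmod 2.$$

Two contexts that use different linear forms are independent fair bits given $J$, and hence also unconditionally. Each context is therefore dependent on at most $\kappa-1$ others. The inequality $2\operatorname{Cov}(U,U')\le\operatorname{Var}U+\operatorname{Var}U'$ gives (4).

Take one expert with error $\mathrm I(Z=0)$, so that $w_{\rm O}=2^{-n}$. If $Z\ne0$, some coordinate of $Z$ equals 1 and has score 0. If $Z=0$, the bit indexed by $J$ equals 1 and has score $2w_{\rm O}/M$. Thus

$$r\le2w_{\rm O}^2/M\le4w_{\rm O}^3/\kappa.$$

*Part (ii).* Fix $b\in(0,1]$ and let $t:=b/(D-1+b)$. Let $J\in\{0,\dots,D\}$ satisfy

$$\mathrm P(J=0)=1-b,\qquad\mathrm P(J=1)=bt,\qquad\mathrm P(J=d)=t\quad(d\ge2).$$

Let $Y$ be uniform on $\{0,\dots,M-1\}$, $M\ge3$, and independent of $J$. Put $Y_d:=(Y+\mathrm I(J\ne d))\bmod M$. Each $Y_d$ is independent of $J$.

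The contexts are $X^1:=(Y_1,\mathrm I(J\ne0))$ and $X^d:=Y_d$ for $d\ge2$. Together they determine $J$. Let $\phi(y):=1-(M-y)/M^2$ and $W_d:=\mathrm I(J=d)\,\phi(Y_d)$. Lemma 6 with $c=t$ gives an instance with scores

$$R_1=t\,\phi(Y_1)\,\mathrm I(J\ne0),\qquad R_d=t\,\phi(Y_d)\quad(d\ge2).$$

The function $\phi$ is strictly increasing, with values in $[1-1/M,1)$. If $J\ne0$ and $Y\le M-2$, then $d^*=J$. If $J=0$, then $R=0$ and every $W_d$ vanishes. As $M\to\infty$, we get $w_{\rm G}\to b$ and $r\to bt=b^2/(D-1+b)$.

## References

[1] C. Tekin, O. Atan, and M. van der Schaar, "Discover the expert: Context-adaptive expert selection for medical diagnosis," *IEEE Trans. Emerging Topics in Computing*, vol. 3, no. 2, 2015.

[2] C. Tekin and M. van der Schaar, "RELEAF: An algorithm for learning and exploiting relevance," *IEEE J. Selected Topics in Signal Processing*, vol. 9, no. 4, 2015.

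[3] E. Turgay, C. Bulucu, and C. Tekin, "Exploiting relevance for online decision-making in high-dimensions," arXiv:1907.00783.

[4] J. E. Smith and R. L. Winkler, "The optimizer's curse: Skepticism and postdecision surprise in decision analysis," *Management Science*, vol. 52, no. 3, 2006.

[5] H. de Oliveira, Y. Ishii, and X. Lin, "Robust aggregation of correlated information," arXiv:2106.00088, version of September 2026.

[6] L. E. Dubins and J. Pitman, "A maximal inequality for skew fields," *Z. Wahrsch. Verw. Gebiete*, vol. 52, pp. 219–227, 1980.

[7] K. Burdzy and J. Pitman, "Bounds on the probability of radically different opinions," *Electron. Commun. Probab.*, vol. 25, 2020. Numbering as in arXiv:1903.07773.

[8] S. Cichomski and A. Osękowski, "Doob's estimate for coherent random variables and maximal operators on trees," arXiv:2211.02434.

[9] J. G. Basterfield, *Z. Wahrsch. Verw. Gebiete*, vol. 21, pp. 233–240, 1972, doi:10.1007/BF00538397.

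[10] W. Bryc and S. Kwapień, "On the conditional expectation with respect to a sequence of independent σ-fields," *Z. Wahrsch. Verw. Gebiete*, vol. 46, pp. 221–225, 1979.

[11] S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp, "Existence of probability measures with given marginals," *Ann. Probab.*, vol. 19, pp. 1781–1797, 1991.

[12] K. He, F. Sandomirskiy, and O. Tamuz, "Private private information," arXiv:2112.14356.

[13] K. C. Border, "Implementation of reduced form auctions: A geometric approach," *Econometrica*, vol. 59, no. 4, 1991.

[14] B. Brooks and S. Du, "Optimal auction design with common values: An informationally robust approach," *Econometrica*, vol. 89, no. 3, 2021.

[15] R. Arratia, A. D. Barbour, and S. Tavaré, *Logarithmic Combinatorial Structures: A Probabilistic Approach*. European Mathematical Society, 2003.
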